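\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\tQ}{\hat\theta_{\mathrm{QIF}}}
\newcommand{\tG}{\hat\theta_{\mathrm{GEE}}}

\begin{document}

\title{Doubly Robust Quadratic Inference Functions under Weak Overlap:\\
One Finite Moment per Basis Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The doubly robust quadratic inference function (DR-QIF) estimator for
cluster-level treatments has been studied with propensity scores bounded away
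from zero and one, where its reported advantage over doubly robust GEE (DR-GEE)
is a few percent. We ask what the additional basis matrices do when that bound
is removed. For continuous outcomes and equal cluster sizes, we show that each
one adds exactly one finite moment. With $m$ basis matrices and a correct outcome
model, the $L^{q+m-1}$ error of DR-QIF is at most a constant times the $L^q$
error of DR-GEE. The constant depends on neither the number of clusters $N$ nor
the propensity score, and the exponent is sharp. With a correct propensity
score, two basis matrices give a finite variance however poor the overlap. If
the inverse probability weights have tail index $\alpha\in(1,2)$ and either
nuisance model is correct, DR-QIF has mean squared error $O(N^{2/\alpha-2})$
without any trimming, while that of DR-GEE is infinite. This rate is minimax
when the propensity score is known. For Gaussian outcomes we find the exact
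limiting variance at $m=2$, and we show that a growing number of classically
redundant basis matrices improves the rate of convergence.
\end{abstract}

\section{Introduction}

When treatment is assigned to whole clusters, every outcome in a cluster
receives the same inverse probability weight. \citet{yu2026} proposed to
estimate the average treatment effect (ATE) in such studies by applying the
quadratic inference function (QIF) of \citet{qu2000} to augmented inverse
probability weighted (AIPW) pseudo-outcomes \citep{robins1994}. The proposal
covers observational as well as randomized assignment, and it assumes strict
overlap. Its largest simulated gain over the plain average of the
pseudo-outcomes, called DR-GEE, is 3.5\%. \citet{lyu2026} prove that extra basis
matrices cannot increase the asymptotic variance in stepped-wedge trials,
assuming finite fourth moments. Both analyses measure the value of a basis
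matrix by the correlation it captures.

In observational studies overlap is often weak. The efficiency bound may then be
infinite \citep{khan2010}, and weighted estimators may have stable limits
\citep{ma2020,heiler2021}. The usual remedy is to trim or clip at a chosen
threshold \citep{chaudhuri2024,mssu2023,dorn2025}, and trimming has also been
proposed for the generalized method of moments (GMM) with heavy tails
\citep{hill2010}. Another remedy is to normalize the weights or to use them as a
control variate \citep{khanugander2023}.

There are earlier signs that an estimated GMM weight matrix is protective in
itself. The closest is due to \citet{koenker1994}, whose higher-order variance
expansions show a robustifying effect when the kurtosis is large but finite.
\citet{qu2004} show that QIF has a bounded influence function. On the other
hand, QIF is a continuously updated GMM estimator, and such estimators need not
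have any finite moments \citep{hausman2011}. To our knowledge, none of this work
determines the moments or the risk of QIF when its scores have infinite variance.

In this paper, we ask how many finite moments DR-QIF has when no overlap bound
is imposed. With $m$ basis matrices, it has exactly $m-1$ more than DR-GEE
(Theorems~\ref{thm:ineq} and~\ref{thm:exact}). The count resembles that of
\citet{kinal1980} for two-stage least squares, although there the heavy tails
come from a small denominator and here they are in the data. Because the true
inverse probability weight always has a finite mean, two basis matrices suffice
for a finite variance. We then derive a doubly robust risk bound at the minimax
rate (Theorem~\ref{thm:rate}) and evaluate the variance for Gaussian outcomes
(Theorems~\ref{thm:const} and~\ref{thm:many}). The rate can also be reached by
suitable clipping. What is new is that the unmodified DR-QIF estimator reaches
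it, and that the gain occurs even if the basis matrices capture no correlation.

\section{Data Structure, Estimators, and Assumptions}

\subsection{Data Structure}

We observe $N$ independent copies of $(X,A,Y)$. Here $X$ collects the covariates
of a cluster, $A\in\{0,1\}$ is its treatment, and $Y\in\R^n$ stacks its outcomes
over individuals and visits. Let $\pi(X)=\Prob(A=1\mid X)$ and
$Q_a(X)=\E(Y\mid A=a,X)$. We require only $0<\pi(X)<1$. The estimand is
$\theta_0=n^{-1}\one^T\E(Q_1-Q_0)$, which is the ATE under consistency and
conditional exchangeability.

Let $\tilde\pi(X)\in(0,1)$ and $\tilde Q_a(X)$ be working nuisance functions,
either of which may be wrong. They are treated as fixed. If they are fitted on
an independent sample, our results apply conditionally on that sample. The
weight and the pseudo-outcome vector are
\[
W=\frac{A}{\tilde\pi}-\frac{1-A}{1-\tilde\pi},\qquad S=|W|>1,\qquad
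\phi=W(Y-\tilde Q_A)+\tilde Q_1-\tilde Q_0 .
\]
If $\tilde\pi=\pi$, then
\begin{equation}\label{eq:weights}
\E S=2,\qquad \E S^2=\E\bigl[1/\{\pi(1-\pi)\}\bigr].
\end{equation}
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the $L^p$ norm.

\subsection{DR-QIF Revisited}

Take fixed basis matrices $M_1=I,M_2,\dots,M_m$ and unit working variances. Let
$B$ be the $m\times n$ matrix with rows $\one^TM_j$. We discard basis matrices
until $B$ has full row rank, assume $m\ge2$, and put $k=m-1$. The extended score
is $g_i(\theta)=B(\phi_i-\theta\one)$. With $\bar g=N^{-1}\sum_ig_i$ and
$C_N=N^{-1}\sum_ig_ig_i^T$, the two estimators of \citet{yu2026} are
\[
\tQ=\operatorname*{argmin}_\theta\cQ_N(\theta),\quad
\cQ_N(\theta)=N\bar g(\theta)^TC_N(\theta)^{-1}\bar g(\theta),\qquad
\tG=\frac1{Nn}\sum_i\one^T\phi_i .
\]
Invertible row operations on $B$ do not change $\cQ_N$. We therefore arrange
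that its first row is $\one^T/n$ and that $B\one=e_1=(1,0,\dots,0)^T$. Write
\[
\psi_i=g_i(\theta_0)=(y_i,z_i^T)^T .
\]
Thus $y_i$ is the mean pseudo-outcome of cluster $i$ minus $\theta_0$, and
$z_i\in\R^k$ holds $k$ within-cluster contrasts.

\begin{remark}[Counting basis matrices]
The AR(1) basis with at least three visits has $m=2$. The exchangeable basis has
$m=1$, by the collinearity noted in \citet{yu2026}. A cross-sectional study can
still have any $m\le n$: label the individuals at random and use diagonal basis
matrices.
\end{remark}

\subsection{Regularity Conditions}

\begin{assumption}[Valid moment conditions]\label{as:valid}
$B\,\E(Q_1-Q_0)=\theta_0e_1$.
\end{assumption}

\begin{assumption}[Bounded regressions and continuous residuals]\label{as:dens}
For $a=0,1$, $|BQ_a|\le K$ and $|B\tilde Q_a|\le K$. Given $(X,A)$, the residual
$\xi=B(Y-Q_A)$ has a density at most $\bar f(|x|)$, where $\bar f$ is a fixed
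function with $\sup_{s\ge0}(1+s)^\nu\bar f(s)<\infty$ for every $\nu$.
\end{assumption}

Assumption~\ref{as:valid} holds if all coordinates have the same ATE, and it
allows the effect to vary with $X$. Assumption~\ref{as:dens} allows skewed,
heteroskedastic and correlated residuals. Both are in force throughout. The next
two conditions are used only where stated.

\begin{assumption}[Full support]\label{as:supp}
On each ball, the conditional density of $\xi$ is bounded away from zero
uniformly in $(X,A)$.
\end{assumption}

\begin{assumption}[Heavy-tailed weights]\label{as:tail}
For some $\alpha\in(1,2)$ and $c_1,c_2>0$, we have
$c_1x^{-\alpha}\le\Prob(S>x)\le c_2x^{-\alpha}$ for all $x\ge1$.
\end{assumption}

\section{Closed-Form Solution}

Let $\Psi=[y,Z]$ be the $N\times m$ matrix with rows $\psi_i^T$. Let $P$ be the
orthogonal projection onto the column space of $Z$, and put
\[
r=(I-P)y,\qquad J=\one^TP\one .
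\]
The following is a form of the known link between continuous updating and
regression control variates \citep{antoine2007}.

\begin{proposition}[Regression form]\label{prop:form}
If $N>m$, then almost surely $\tQ$ is unique, and
\begin{equation}\label{eq:form}
\tQ-\theta_0=\frac{\one^Tr}{N-J},\qquad
\cQ_N(\theta_0)=J+\frac{(\one^Tr)^2}{|r|^2}.
\end{equation}
If $C_N$ is instead frozen at a pilot value $\tilde\theta$, the minimizer is
$\tQ+(J/N)(\tilde\theta-\tQ)$.
\end{proposition}

\begin{proof}
The matrix $[\one,y,Z]$ has full column rank almost surely. Put
$\Psi_t=[y-t\one,Z]$ and $r_t=(I-P)(y-t\one)\ne0$. Then $\cQ_N(\theta_0+t)$ is
the squared length of the projection of $\one$ onto the columns of $\Psi_t$,
which is $J+(\one^Tr_t)^2/|r_t|^2$. Since $\one^Tr_t=\one^Tr-t(N-J)$, this gives
\eqref{eq:form}.

For the pilot $\tilde\theta=\theta_0+t$, the frozen minimizer is
$\tilde\theta+e_1^TC_N^{-1}\bar g/e_1^TC_N^{-1}e_1$, with all terms evaluated at
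$\tilde\theta$. Block inversion gives
$\Psi_tC_N^{-1}e_1/e_1^TC_N^{-1}e_1=r_t$. The minimizer is therefore
$\tilde\theta+\one^Tr_t/N=\tilde\theta+(1-J/N)(\tQ-\tilde\theta)$.
\end{proof}

\begin{remark}[Why a moment is gained]
By \eqref{eq:form}, DR-QIF is the intercept in a regression of cluster means on
contrasts. A large weight $s$ inflates the response and the regressors together,
so the cluster has high leverage and the slopes absorb it. It shifts the
intercept by order $s$ only if all $k$ of its unweighted contrasts are of order
$1/s$, an event of probability of order $s^{-k}$. This suggests a contribution
of $s^{p-k}$, in place of $s^p$, to the $p$th moment. The proofs must also handle
many large weights at once, uniformly in $N$.
\end{remark}

\section{Finite-Sample Theory}

\subsection{One Moment per Basis Matrix}

Let $\eta=\max_a\sup_X|B(Q_a-\tilde Q_a)|\le2K$ denote the error of the outcome
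model.

\begin{theorem}[Moment inequality]\label{thm:ineq}
Let $q\ge1$, $p=q+m-1$ and $N>2m+12p$. Then
\begin{equation}\label{eq:main}
\|\tQ-\theta_0\|_{q+m-1}\;\le\;C\,(1+\sqrt N\,\eta)\,\|\tG-\theta_0\|_q .
\end{equation}
The constant $C$ depends only on $(m,q,K,\bar f)$. In particular, it does not
depend on $N$, $\pi$ or $\tilde\pi$.
\end{theorem}

\begin{proof}[Proof sketch]
Order the weights as $S_{(1)}\ge\dots\ge S_{(N)}$ and put
\[
\rho_j=\Bigl(\sum_{i>j}S_{(i)}^2\Bigr)^{1/2}.
\]
Given the weights, the $p$th moment of $|r|$ is at most a constant times
$\rho_0^q\rho_1\cdots\rho_k$. This product has total degree $p$, but it grows
only like the $q$th power of any single weight. Independence of the clusters
then bounds its mean by a constant times $\|\rho_0\|_q^p$. The complete proof
is in Appendix~\ref{app}, as are those of the remaining theorems.
\end{proof}

The factor $1+\sqrt N\eta$ equals one for a correct outcome model, and it stays
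bounded if the outcome model is accurate at the parametric rate.

\begin{theorem}[Exact number of moments]\label{thm:exact}
In the setting of Theorem~\ref{thm:ineq}, and under Assumption~\ref{as:supp},
\[
\E|\tQ|^{q+m-1}<\infty\iff\E S^q<\infty\iff\E|\tG|^q<\infty .
\]
Assumption~\ref{as:supp} is needed only to deduce the second condition from the
first.
\end{theorem}

\begin{corollary}[Finite variance at every level of overlap]\label{cor}
Let $\tilde\pi=\pi$ and $N>14m$. Then $\tQ$ has $m$ finite moments, whether or
not the outcome model is correct. In contrast, $\tG$ has infinite variance
whenever $\E[1/\{\pi(1-\pi)\}]=\infty$. If the outcome model is also correct,
then
\[
\|\tQ-\theta_0\|_m\le C\,\E|\tG-\theta_0|\longrightarrow0\qquad(N\to\infty).
\]
\end{corollary}

\begin{proof}
Use \eqref{eq:weights} and the two theorems with $q=1$. The claim about $\tG$
follows from \eqref{eq:geelower} below with $q=2$, and the limit is the law of
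large numbers in $L^1$.
\end{proof}

For the AR(1) basis, Corollary~\ref{cor} applies from $N=29$ clusters.

\begin{remark}[The implementation matters]
Algorithm S2 of \citet{yu2026} freezes $C_N$ at $\tG$. By
Proposition~\ref{prop:form} it returns $(1-J/N)\tQ+(J/N)\tG$. In the setting of
Corollary~\ref{cor}, this has infinite variance if $\E S^2=\infty$. Indeed,
Assumption~\ref{as:dens} gives $c>0$ such that $\min(|y_1|,|z_1|)\ge cS_1$ with
conditional probability at least $1/2$. Suppose this holds, the other rows lie
in a fixed ball, and $S_1$ is large. Then $|\tG-\theta_0|\ge cS_1/(2N)$ and
$J\ge(\one^TZz_1)^2/|Zz_1|^2\ge1/2$. Hence $J\tG\notin L^2$, whereas
$\tQ\in L^2$. The exact minimizer \eqref{eq:form} is no harder to compute.
\end{remark}

\subsection{Double Robustness and the Minimax Rate}

When $\E S<\infty$, the mean of the extended score is the usual product of
nuisance errors,
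\[
\beta=\E\psi=\E\left[(\pi-\tilde\pi)\,
B\left\{\frac{Q_1-\tilde Q_1}{\tilde\pi}
+\frac{Q_0-\tilde Q_0}{1-\tilde\pi}\right\}\right].
\]

\begin{theorem}[Doubly robust risk bound]\label{thm:rate}
Under Assumption~\ref{as:tail}, let $m\le p<\alpha+m-1$ and $N>2m+12p$. Then
\[
\|\tQ-\theta_0\|_p\le C\bigl(N^{1/\alpha-1}+|\beta|\bigr),
\]
where $C$ depends only on $(m,p,K,\bar f,\alpha,c_1,c_2)$. In particular, the
mean squared error is $O(N^{2/\alpha-2})$ if either nuisance model is correct.
\end{theorem}

The improvement persists in large samples. If $\beta=0$, then
$\Prob(N^{1-1/\alpha}|\tQ-\theta_0|>x)\le Cx^{-p}$ uniformly in $N$. The stable
limits of untrimmed weighted averages have tails of order $x^{-\alpha}$.

The next result puts the rate in context. Its first part uses the standard
argument of an unobserved region; see \citet{wang2017} for related lower bounds.

\begin{proposition}[Comparators]\label{prop:lower}
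Fix the law of $X$ and a known $\tilde\pi=\pi$ satisfying
Assumption~\ref{as:tail}. Let $Y-Q_A$ be $\mathcal N(0,\Sigma)$, independent of
$(X,A)$, with $\Sigma$ positive definite. There is $c>0$ such that:
\begin{enumerate}
\item[(i)] every estimator has mean squared error at least $cN^{2/\alpha-2}$ at
some $(Q_0,Q_1)$ allowed by Assumptions~\ref{as:valid}--\ref{as:dens};
\item[(ii)] the H\'ajek version of DR-GEE, whose weights sum to one in each arm,
has mean squared error at least $cN^{1-\alpha}$ at every such $(Q_0,Q_1)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $x=(2c_2N)^{1/\alpha}$. After exchanging the arms if necessary,
$\E[\pi;\pi<1/x]\ge\Prob(S>x)/2$, so that $\Prob(\pi<1/x)\ge c_1x^{1-\alpha}/2$.
Take $Q_0=0$, and compare $Q_1=0$ with $Q_1=K\,1\{\pi<1/x\}\one$. The two ATEs
differ by $d\ge cN^{1/\alpha-1}$. The two samples can be coupled to agree unless
some $S_i>x$, which has probability at most $1/2$. One of the two risks is
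therefore at least $d^2/8$.

(ii) Given all covariates and treatments, the variance is at least
$c(\max_iS_i/\sum_iS_i)^2$. The $N$ events
$\{S_i>4N,\ \sum_{j\ne i}S_j\le4N\}$ are disjoint, and on each of them the ratio
exceeds $1/2$. By \eqref{eq:weights} and Markov's inequality, each has
probability at least $c_1(4N)^{-\alpha}/2$.
\end{proof}

At $\alpha=3/2$, for example, the mean squared error is infinite for DR-GEE, at
least of order $N^{-1/2}$ after normalizing the weights, and $O(N^{-2/3})$ for
DR-QIF.

\section{Variance under Gaussian Outcomes}\label{sec:gauss}

This section is an oracle calculation that isolates the effect of the weights.
Suppose that $\tilde Q_a=Q_a$, that $Q_1-Q_0=\theta_0\one$, and that $Y-Q_A$ is
$\mathcal N(0,\Sigma)$, independent of $(X,A)$, with $\Sigma$ positive definite.
Then $\psi_i=W_i\xi_i$, and $\tQ$ is symmetric about $\theta_0$. Put
\[
\sigma_m^2=\{e_1^T(B\Sigma B^T)^{-1}e_1\}^{-1}.
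\]
When $\E S^2<\infty$, standard GMM theory gives the asymptotic variance
$\sigma_m^2\E S^2/N$. The next two theorems replace this formula.

\begin{theorem}[Exact constant for two basis matrices]\label{thm:const}
Let $m=2$ and $\Prob(S>x)\sim c_0x^{-\alpha}$, with $c_0>0$ and
$\alpha\in(1,2)$. For a standard normal $\omega$, put
$c_*=c_0\,\Gamma(1-\alpha/2)\,\E|\omega|^\alpha$. Then
\[
N^{2-2/\alpha}\,\Var(\tQ)\longrightarrow
\sigma_2^2\,\frac{\alpha}{2(\alpha-1)}\,
\Gamma\Bigl(2-\frac2\alpha\Bigr)\,c_*^{2/\alpha}.
\]
\end{theorem}

\begin{theorem}[Many basis matrices]\label{thm:many}
Let $m\ge9$ and $N\ge2m+6$. For arbitrary weights,
\begin{equation}\label{eq:trim}
\frac{\sigma_m^2\,\rho_{m-1}^2}{N^2}\;\le\;\Var(\tQ\mid W_1,\dots,W_N)\;\le\;
\frac{48\,\sigma_m^2\,\rho_{\lfloor m/2\rfloor}^2}{(\sum_iS_i^{-2})^2}.
\end{equation}
Under Assumption~\ref{as:tail}, with constants depending only on
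$(\alpha,c_1,c_2)$,
\begin{equation}\label{eq:many}
\Var(\tQ)\asymp\frac{\sigma_m^2}{N}\Bigl(\frac Nm\Bigr)^{2/\alpha-1}.
\end{equation}
\end{theorem}

\begin{remark}[Implicit trimming]
The conditional variance of DR-GEE is $\sigma_1^2\rho_0^2/N^2$, where
$\sigma_1^2=\one^T\Sigma\one/n^2$. For a correct propensity score,
$\E S^{-2}=\E\{\pi^3+(1-\pi)^3\}\ge1/4$. So \eqref{eq:trim} says that, up to
constants, DR-QIF behaves as though between $\lfloor m/2\rfloor$ and $m-1$ of the
most heavily weighted clusters had been deleted. If $\Sigma$ is exchangeable,
then $\sigma_m^2=\sigma_1^2$, and all the extra moment conditions are redundant
in the classical sense. By \eqref{eq:many} they still improve the rate, up to
$\sqrt N$ when the clusters are large enough to allow $m\asymp N$. This is
compatible with Proposition~\ref{prop:lower}, because here the outcome model is
correct.
\end{remark}

\section{Discussion}

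Under strict overlap, a basis matrix improves first-order efficiency only
through the correlation it captures. Under weak overlap, every linearly
independent basis matrix also removes one power of the weight from the tail of
the estimator. The variance ratio of DR-GEE to DR-QIF can therefore be infinite,
in cross-sectional as well as longitudinal studies.

The results have limits. The constant in \eqref{eq:main} is not claimed to be
one, so DR-QIF may still lose to DR-GEE when overlap is good.
Assumption~\ref{as:dens} excludes binary outcomes, whose contrasts can vanish
with positive probability. Unequal cluster sizes break the regression form
\eqref{eq:form}, and nuisance functions fitted on the analysis sample are not
covered. Finally, we have studied risk only, and the validity of the usual Wald
intervals under weak overlap remains open.

\appendix
\section{Proofs of Main Results}\label{app}

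Let $\cD$ be the $\sigma$-field generated by all $(X_i,A_i)$. Put
$D_a=B(Q_a-\tilde Q_a)$. Then $\psi=W\xi+\mu$, where
\[
\mu=h+\delta,\qquad h=B(Q_1-Q_0)-\theta_0e_1,\qquad\delta=WD_A-D_1+D_0 .
\]
The assumptions give
\begin{equation}\label{eq:mu}
\E(\xi\mid X,A)=0,\quad\E h=0,\quad|h|\le4K,\quad|\delta|\le3\eta S,\quad
|\mu|\le10KS .
\end{equation}
Given $\cD$, we relabel the clusters so that $S_1\ge\dots\ge S_N$. For $q\ge1$
and $p=q+k$, set
\[
\ell=m+\lfloor12p\rfloor+1,\qquad L=k+\ell,\qquad
\Delta=\Bigl|\sum_{i>L}\mu_i\Bigr|,\qquad U=N(\tQ-\theta_0).
\]
The condition $N>2m+12p$ says that $N>L$. Positive constants $c,C$ may change
from line to line. Unless stated otherwise, they depend only on
$(m,q,K,\bar f)$.

\subsection{Two Lemmas}

\begin{lemma}[Conditional bound]\label{lem:cond}
If $N>L$, then
$\E(|U|^p\mid\cD)\le C\rho_0^q\rho_1\cdots\rho_k\,(1+\Delta/\rho_L)^p$.
\end{lemma}

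\begin{proof}
All probabilities and norms in this proof are conditional on $\cD$.

\textit{Step 1: Comparison with a spherical law.}
The vectors $\zeta_i=\psi_i/S_i$ are independent. By \eqref{eq:mu} each is a
bounded shift of $\pm\xi_i$, so its density is at most $C_\nu(1+|x|^2)^{-\nu}$
for every $\nu$. The joint density of any $j\le\ell$ of them is therefore at most
$C(1+\sum_i|x_i|^2)^{-\nu}$. Take $2\nu=jm+\lfloor2p\rfloor+1$. This bound is
then a constant times the density of
\begin{equation}\label{eq:ref}
G/\chi ,
\end{equation}
where $G$ is a $j\times m$ standard Gaussian matrix and $\chi^2$ is an
independent chi-squared variable with $\lfloor2p\rfloor+1$ degrees of freedom.
In the expectation of a nonnegative variable, we may thus give these $j$ rows
the law \eqref{eq:ref} at the cost of a constant factor. Under that law the row
lengths have finite $2p$th moments. The row directions are independent and
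uniform, and they are independent of the lengths.

\textit{Step 2: A factor that does not involve the first $k$ rows.}
Divide rows $k+1,\dots,N$ into $b=\lfloor(N-k)/\ell\rfloor\ge cN$ consecutive
blocks of length $\ell$, ignoring any remainder. For block $j$, let $\Xi_j$ be
the matrix with rows $\zeta_i^T$, and let $s_j=S_{k+j\ell}$ be its smallest
weight. Let $u_j\in\R^\ell$ have entries $s_j/S_i$, so that $|u_j|\ge1$. Define
\[
\lambda_j=\lambda_{\min}(\Xi_j^T\Xi_j),\qquad
\gamma_j=\min_v|u_j-\Xi_jv|^2,\qquad\Lambda=\sum_js_j^2\lambda_j .
\]
Then $\Psi^T\Psi\succeq\Lambda I$. Recall that $\cQ_N(\theta_0)^{1/2}$ is the
length of the projection of $\one$ onto the columns of $\Psi$. Splitting $\one$
into its first $L$ coordinates and the rest gives
\[
\cQ_N(\theta_0)^{1/2}\le\sqrt L+\Lambda^{-1/2}\Bigl|\sum_{i>L}\psi_i\Bigr| .
\]
For $i$ in block $j$ we have
$|1-\psi_i^Tv|\ge|s_j/S_i-\zeta_i^T(s_jv)|$. Hence
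\[
N-J\ge N-\cQ_N(\theta_0)=\min_v|\one-\Psi v|^2\ge\sum_j\gamma_j .
\]
By \eqref{eq:form}, $|\one^Tr|\le|r|\,\cQ_N(\theta_0)^{1/2}$. It follows that
\begin{equation}\label{eq:H}
|U|\le|r|\,H,\qquad
H=\frac{N}{\sum_j\gamma_j}
\Bigl(\sqrt L+\Lambda^{-1/2}\Bigl|\sum_{i>L}\psi_i\Bigr|\Bigr),
\end{equation}
and $H$ depends only on the rows $i>k$.

\textit{Step 3: Moments of $H$.}
Apply Step 1 to a single block. Under \eqref{eq:ref},
$\lambda_j^{-1}\le\chi^2\operatorname{tr}(G^TG)^{-1}$, and each diagonal entry of
$(G^TG)^{-1}$ is inverse chi-squared with $\ell-m+1$ degrees of freedom. Also,
$\gamma_j/|u_j|^2$ is $\mathrm{Beta}((\ell-m)/2,m/2)$, because the column space
of $G$ is uniformly distributed. Since $\ell-m>12p$, we get
$\E\lambda_j^{-3p}\le C$ and $\E\gamma_j^{-6p}\le C$ under the original law.

Each $s_j$ is at least as large as the next $\ell$ weights, so
$\ell\sum_js_j^2\ge\rho_L^2$. Convexity of negative powers now gives
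\[
\|\Lambda^{-1/2}\|_{6p}\le C/\rho_L,\qquad
\Bigl\|N\Big/\sum_j\gamma_j\Bigr\|_{6p}\le C .
\]
The Marcinkiewicz--Zygmund inequality gives
$\|\sum_{i>L}\psi_i\|_{6p}\le C\rho_L+\Delta$. By H\"older's inequality,
\begin{equation}\label{eq:Hmom}
\|H\|_{2p}\le C(1+\Delta/\rho_L).
\end{equation}

\textit{Step 4: The residual norm.}
Give $\zeta_1,\dots,\zeta_k$ the law \eqref{eq:ref}, independently of the other
rows, and write $\Prob_0,\E_0$ for the resulting law. Let $\mathcal H$ be
generated by the lengths of these $k$ rows and by all the other rows. For
$0\le j\le k$, let $\Pi_j$ be the projection onto the orthogonal complement of
$\zeta_1,\dots,\zeta_j$, and put
\[
d_j=|\Pi_je_1|,\qquad R_j^2=\sum_{i>j}|\psi_i|^2 .
\]
We have $|r|=\min\{|\Psi v|:v_1=1\}$. The vector $v=\Pi_je_1/d_j^2$ is feasible,
has length $1/d_j$, and is orthogonal to the first $j$ rows. Therefore
\begin{equation}\label{eq:test}
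|r|\le R_j/d_j\quad(0\le j\le k),\qquad d_0=1 .
\end{equation}

Append one more independent uniform direction to $\zeta_1,\dots,\zeta_k$ and
apply Gram--Schmidt. Given $\mathcal H$, the resulting frame is Haar distributed.
The coordinate vector $o$ of $e_1$ in this frame is thus uniform on the unit
sphere, and $d_j\ge|o_{j+1}|$. We may write $o=x/|x|$ with $x$ uniform in the
unit ball. Then $|x_{j+1}|\le|o_{j+1}|$, and comparing volumes gives
\[
\Prob_0(d_j\le\epsilon_j\text{ for }1\le j\le k\mid\mathcal H)
\le C\epsilon_1\cdots\epsilon_k
\]
for all positive $\epsilon_j$. The $R_j$ are $\mathcal H$-measurable, so
\eqref{eq:test} implies
\[
\Prob_0(|r|>s\mid\mathcal H)\le C\,1\{s<R_0\}\,R_1\cdots R_k\,s^{-k}.
\]
Integrating against $ps^{p-1}\,ds$ yields
$\E_0(|r|^p\mid\mathcal H)\le CR_0^qR_1\cdots R_k$.

\textit{Step 5: Conclusion.}
The factor $H$ is $\mathcal H$-measurable and has the same law under $\Prob_0$ as
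before. Minkowski's inequality applied to $R_j^2$ gives
$\|R_j\|_{2p}\le C\rho_j$ under $\Prob_0$. By Step 1, \eqref{eq:H} and H\"older's
inequality,
\[
\E|U|^p\le C\,\E_0(R_0^qR_1\cdots R_kH^p)
\le C\rho_0^q\rho_1\cdots\rho_k\,\|H\|_{2p}^p .
\]
The lemma follows from \eqref{eq:Hmom}.
\end{proof}

The product used in the next lemma is adapted from the moment estimates of
\citet{latala1997}.

\begin{lemma}[Averaging over the weights]\label{lem:tilt}
Let $\E S^q<\infty$, $N>L$ and $t>0$. Put $w=(1+S^2/t^2)^{q/2}$ and
$\kappa=N(\E w-1)$. Under $\tilde\Prob$, let the pairs $(X_i,A_i)$, before
relabelling, be independent with density $w/\E w$ relative to their original
law. Then
\[
\E|U|^p\le Ce^\kappa t^p\,\tilde\E(1+\Delta/\rho_L)^p .
\]
\end{lemma}

\begin{proof}
Let $F=\prod_i(1+S_i^2/t^2)^{1/2}$, so that $\rho_0\le tF$. Any sum of the
$S_i^2$ that omits $j$ indices is at least $\rho_j^2$. Summing over one index at
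a time, and then expanding $F^2$, we find
\[
\rho_0^2\rho_1^2\cdots\rho_k^2
\le\sum_{i_0,\dots,i_k\text{ distinct}}S_{i_0}^2\cdots S_{i_k}^2
\le m!\,t^{2m}F^2 .
\]
As $q\ge1$, this gives $\rho_0^q\rho_1\cdots\rho_k\le\sqrt{m!}\,t^pF^q$. Now
$F^q/\E F^q$ is the density of $\tilde\Prob$, and
$\E F^q=(1+\kappa/N)^N\le e^\kappa$. Apply Lemma~\ref{lem:cond}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ineq} (Moment Inequality)}

\begin{proof}
\textit{Step 1: A lower bound for DR-GEE.}
Given $\cD$, $N(\tG-\theta_0)$ equals $V=\sum_iW_i\xi_{i1}$ plus a constant. The
$\xi_{i1}$ are centred, with uniformly bounded densities and fourth moments.
Hence $\E(V^2\mid\cD)\ge c\rho_0^2$ and $\E(V^4\mid\cD)\le C\rho_0^4$, and
H\"older's inequality gives $\E(|V|\mid\cD)\ge c\rho_0$. Adding a constant to a
centred variable at most halves its $L^1$ norm. By Jensen's inequality, for every
$N\ge1$,
\begin{equation}\label{eq:geelower}
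N\|\tG-\theta_0\|_q\ge c\|\rho_0\|_q\ge c\|S\|_q .
\end{equation}
We may therefore assume $\E S^q<\infty$. By continuity, we can choose $t$ so that
$\kappa=1$.

\textit{Step 2: $\|U\|_p\le Ct(1+\sqrt N\eta)$.}
By \eqref{eq:mu} and the Cauchy--Schwarz inequality,
\[
\Delta\le\Bigl|\sum_{i=1}^Nh_i\Bigr|+4KL+3\eta\sqrt N\rho_L,
\qquad\rho_L\ge\sqrt{N-L}\ge c\sqrt N .
\]
Since $\E h=0$ and $w\ge1$, we have $|\tilde\E h|\le\E\{(w-1)|h|\}\le4K/N$. Under
$\tilde\Prob$, $\sum_ih_i$ is a sum of bounded independent terms, so its $L^p$
norm is at most $C\sqrt N$. The claim follows from Lemma~\ref{lem:tilt}.

\textit{Step 3: $t\le C\|\rho_0\|_q$.}
Put $x=S^2/t^2$. For some $C_q\ge1$,
\[
w-1\le C_q\bigl(\min(x,1)+x^{q/2}1\{x>1\}\bigr).
\]
Let $c'=1/(2C_q)$ and $\nu=N\E\min(x,1)$.

Suppose that $\nu\ge c'$. The sum $\sum_i\min(x_i,1)$ is at most $\rho_0^2/t^2$,
has mean $\nu$, and has variance at most $\nu$. By the Paley--Zygmund inequality
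it is at least $\nu/2$ with probability at least $\nu/\{4(1+\nu)\}$. So
$\E(\rho_0/t)^q\ge c$.

Suppose instead that $\nu<c'$. Since $\kappa=1$, we have
$N\E[x^{q/2};x>1]\ge c'$. Also $N\Prob(x>1)\le1/2$. Restricting to samples in
which exactly one $x_i$ exceeds $1$ gives $\E(\rho_0/t)^q\ge c'/2$.

Combining the three steps proves \eqref{eq:main}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact} (Exact Number of Moments)}

\begin{proof}
The second equivalence follows from \eqref{eq:geelower} and
$\E(|\psi|^q\mid X,A)\le CS^q$. If $\E S^q<\infty$, Theorem~\ref{thm:ineq} then
gives $\tQ\in L^p$.

For the converse we use the original labels, and constants may depend on $N$ and
on the distribution. By \eqref{eq:form}, $\tQ-\theta_0=\sum_ia_i(Z)y_i$, where
$a(Z)=(I-P)\one/(N-J)$ is continuous wherever $[\one,Z]$ has full rank. Choose
$Z^0$ of rank $k$ with zero first row and zero column sums. Then
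$a(Z^0)=\one/N$. Hence there is $\epsilon\in(0,1)$ such that the conditions
\[
|z_1|\le\epsilon,\qquad|y_i|+|z_i-z_i^0|\le\epsilon\quad(i\ge2)
\]
imply $a_1(Z)\ge1/(2N)$ and $|\sum_{i\ge2}a_i(Z)y_i|\le1$.

By Assumption~\ref{as:supp}, the conditions on $i\ge2$ hold with positive
probability, independently of cluster 1. By the same assumption and
\eqref{eq:mu}, the event $\{S_1\le y_1\le2S_1,\ |z_1|\le\epsilon\}$ has
probability at least $cS_1^{-k}$ given $(X_1,A_1)$. If all these events occur and
$S_1>4N$, then $\tQ-\theta_0\ge S_1/(4N)$. Thus
\[
\E|\tQ-\theta_0|^p\ge c\,\E[S^{p-k};S>4N],
\]
and $p-k=q$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate} (Doubly Robust Risk Bound)}

\begin{proof}
Constants may now also depend on $(\alpha,c_1,c_2)$. Take $q=p-k\in[1,\alpha)$
and $t=N^{1/\alpha}$. Integrating the tail bound gives
\begin{equation}\label{eq:trunc}
N\E[S^2;S\le t]\le Ct^2,\qquad N\E[S^q;S>t]\le Ct^q .
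\end{equation}
So $\kappa\le C$ in Lemma~\ref{lem:tilt}. Let $M=\#\{i:S_i>t\}$ and
$V=\sum_{i=1}^N\mu_i1\{S_i\le t\}$. By \eqref{eq:mu} and the Cauchy--Schwarz
inequality,
\begin{equation}\label{eq:Delta}
\Delta/\rho_L\le(|V|+Ct)/\rho_L+C\sqrt M .
\end{equation}
All norms in the following three steps are taken under $\tilde\Prob$.

\textit{Step 1: Large weights.}
By \eqref{eq:trunc}, $N\tilde\Prob(S>t)\le C$. The binomial variable $M$
therefore has bounded moments of every order.

\textit{Step 2: Moderate weights.}
The terms of $V$ are independent and bounded by $Ct$. Since $w\le C$ on
$\{S\le t\}$, their second moments sum to at most $Ct^2$. Using $\E\mu=\beta$
and \eqref{eq:trunc},
\[
|\tilde\E V|\le N|\beta|+CN\E[S;S>t]+Ct\kappa\le N|\beta|+Ct .
\]
Rosenthal's inequality gives $\|V\|_{2p}\le C(t+N|\beta|)$.

\textit{Step 3: The denominator.}
For $1\le s\le t$ we have $N\tilde\Prob(S>t/s)\ge cs^\alpha$, because $w\ge1$ and
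$\E w\le C$. If $\rho_L\le t/s$, then at most $L$ weights exceed $t/s$. A
Chernoff bound gives
\[
\tilde\Prob(t/\rho_L\ge s)\le\exp(L-cs^\alpha).
\]
For $s>t$ this probability is zero, since $\rho_L\ge1$. Hence
$\|t/\rho_L\|_{2p}\le C$.

By \eqref{eq:Delta} and the Cauchy--Schwarz inequality,
$\|\Delta/\rho_L\|_p\le C(1+N|\beta|/t)$. Lemma~\ref{lem:tilt} now gives
$(\E|U|^p)^{1/p}\le C(t+N|\beta|)$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:const} and~\ref{thm:many}
(Gaussian Outcomes)}

The intercept in \eqref{eq:form} is unchanged if we subtract a combination of the
columns of $Z$ from $y$, or transform those columns invertibly. After dividing
the error by $\sigma_m$, we may therefore assume $\xi_i\sim\mathcal N(0,I_m)$.

Changing the sign of row $i$ preserves the law of $\Psi$ given $\cD$. It changes
the sign of $r_i$, and of the off-diagonal entries in row and column $i$ of $P$.
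Averaging over all sign patterns, as in \citet{efron1969}, gives the following
conditionally on $\cD$:
\begin{equation}\label{eq:sign}
\E(\one^Tr)^2=\E|r|^2=\E\sum_iS_i^2(1-P_{ii}),\qquad
\E(\one^Tr)^4\le3\E|r|^4,\qquad\E J=k .
\end{equation}
The second equality follows by integrating out $y$.

\begin{proof}[Proof of Theorem~\ref{thm:const}]
Let $t=N^{1/\alpha}$. Theorem~\ref{thm:rate} with $2<p<\alpha+1$ shows that
$(U/t)^2$ is uniformly integrable for large $N$. We have $\one^Tr=(1-J/N)U$,
where $J/N\in[0,1]$ tends to zero in probability. By \eqref{eq:sign},
$\E U^2=\E|r|^2+o(t^2)$.

Since $k=1$, we have $P_{ii}=z_i^2/\sum_jz_j^2$. In the original labels, put
$R=\sum_{i<N}z_i^2$. Then $\E|r|^2=N\E\varphi(R)$, where, with $\omega$
independent of $S$,
\[
\varphi(x)=\E\frac{S^2x}{S^2\omega^2+x}
=x\int_0^\infty\Prob(S^2>xs)\,\E(1+s\omega^2)^{-2}\,ds .
\]
We use the identities
\[
\int_0^\infty\frac{s^{-\alpha/2}\,ds}{(1+s\omega^2)^2}
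=|\omega|^{\alpha-2}\,\Gamma(1-\tfrac\alpha2)\Gamma(1+\tfrac\alpha2),\qquad
\E|\omega|^{\alpha-2}=\frac{\E|\omega|^\alpha}{\alpha-1}.
\]
They give $\varphi(x)\le Cx^{1-\alpha/2}$ and, by dominated convergence,
\[
\varphi(x)\sim\frac{c_*\Gamma(1+\alpha/2)}{\alpha-1}\,x^{1-\alpha/2}
\qquad(x\to\infty).
\]

Next, $\Prob(z_1^2>x)\sim c_0\E|\omega|^\alpha x^{-\alpha/2}$. Hence $R/t^2$
converges in law to the positive stable variable $R_*$ with
$\E e^{-sR_*}=\exp(-c_*s^{\alpha/2})$. Its moments are
$\E R_*^a=c_*^{2a/\alpha}\Gamma(1-2a/\alpha)/\Gamma(1-a)$ for $a<\alpha/2$.
By Jensen's inequality and \eqref{eq:trunc} with $q=1$,
$\E\sqrt R\le\E\rho_0\le Ct$. Since $1-\alpha/2<1/2$, the variables
$(R/t^2)^{1-\alpha/2}$ are uniformly integrable. Using $N=t^\alpha$, we conclude
that
\[
\frac{\E|r|^2}{t^2}\longrightarrow
\frac{c_*\Gamma(1+\alpha/2)}{\alpha-1}\cdot
\frac{c_*^{2/\alpha-1}\Gamma(2-2/\alpha)}{\Gamma(\alpha/2)}
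=\frac{\alpha\,\Gamma(2-2/\alpha)}{2(\alpha-1)}\,c_*^{2/\alpha}.\qedhere
\]
\end{proof}

The sum $\sum_iS_i^2(1-P_{ii})$ is the squared Frobenius error of the Gaussian
randomized range finder applied to $\operatorname{diag}(W_i)$. Step 2 below
follows the oversampling idea of \citet{halko2011}.

\begin{proof}[Proof of Theorem~\ref{thm:many}]
In Steps 1--3 we condition on $\cD$. The conditional law of $\Psi$ depends only
on the weights.

\textit{Step 1: Lower bound.}
The $P_{ii}$ lie in $[0,1]$ and sum to $k$, so
$\sum_iS_i^2(1-P_{ii})\ge\rho_k^2$. Combine this with \eqref{eq:form},
\eqref{eq:sign} and $N-J\le N$.

\textit{Step 2: The numerator.}
Let $j=\lfloor m/2\rfloor$, and take $v=\Pi_je_1/d_j^2$ as in \eqref{eq:test}.
Then $|r|^2\le\sum_{i>j}S_i^2(\xi_i^Tv)^2$, and $v$ is independent of the rows
$i>j$. Since $d_j^2$ is $\mathrm{Beta}((m-j)/2,j/2)$ and $m\ge9$,
\[
\E|r|^4\le3\rho_j^4\,\E d_j^{-4}
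=3\rho_j^4\,\frac{(m-2)(m-4)}{(m-j-2)(m-j-4)}\le48\rho_j^4 .
\]
By \eqref{eq:sign}, $\E(\one^Tr)^4\le144\rho_j^4$.

\textit{Step 3: The denominator.}
Because $|W_i|\ge1$,
\[
N-J=\min_v\sum_i(1-z_i^Tv)^2\ge\min_v\sum_i\{W_i^{-1}-(z_i/W_i)^Tv\}^2 .
\]
The $z_i/W_i$ are independent standard Gaussian vectors. The right side is
therefore $\sum_iS_i^{-2}$ times a $\mathrm{Beta}((N-k)/2,k/2)$ variable. The
inverse fourth moment of that variable is $\prod_{a=1}^4(N-2a)/(N-k-2a)$, which
is at most $16$ since $N\ge2k+8$. The Cauchy--Schwarz inequality now gives the
upper bound in \eqref{eq:trim}, with constant $12\cdot4=48$.

\textit{Step 4: Averaging.}
Let $V_1\le\dots\le V_N$ be uniform order statistics. By the quantile coupling,
the ordered weights satisfy
$(c_1/V_i)^{1/\alpha}\le S_i\le(c_2/V_i)^{1/\alpha}$. For integers $a<i$ we have
$\E V_i^{-a}=\prod_{l=1}^a(N+1-l)/(i-l)$. Taking $a=4$ and $a=8$ gives
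\[
\|S_i^2\|_2\le C(N/i)^{2/\alpha}\quad(i\ge5),\qquad
\|S_{\lceil N/2\rceil}^4\|_2\le C,
\]
with $C$ depending only on $(\alpha,c_2)$. Also
$\sum_iS_i^{-2}\ge N/(2S_{\lceil N/2\rceil}^2)$. The mean of the upper bound in
\eqref{eq:trim} is thus at most
\[
CN^{-2}\sum_{i>j}(N/i)^{2/\alpha}\le CN^{2/\alpha-2}m^{1-2/\alpha}.
\]
For the lower bound, $\rho_{m-1}^2\ge mS_{2m}^2$, and Jensen's inequality gives
$\E S_{2m}^2\ge\{c_1(N+1)/(2m)\}^{2/\alpha}$. The conditional mean of $\tQ$ is
$\theta_0$, so \eqref{eq:many} follows.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Antoine et~al.(2007)]{antoine2007}
Antoine, B., Bonnal, H. and Renault, E. (2007). On the efficient use of the
informational content of estimating equations: implied probabilities and
Euclidean empirical likelihood. \emph{J. Econometrics} 138, 461--487.

\bibitem[Chaudhuri and Hill(2024)]{chaudhuri2024}
Chaudhuri, S. and Hill, J.~B. (2024). Heavy tail robust estimation and inference
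for average treatment effects. arXiv:2412.08458.

\bibitem[Dorn(2025)]{dorn2025}
Dorn, J. (2025). How much weak overlap can doubly robust t-statistics handle?
arXiv:2504.13273, revised 2026.

\bibitem[Efron(1969)]{efron1969}
Efron, B. (1969). Student's $t$-test under symmetry conditions.
\emph{J. Amer. Statist. Assoc.} 64, 1278--1302.

\bibitem[Halko et~al.(2011)]{halko2011}
Halko, N., Martinsson, P.-G. and Tropp, J.~A. (2011). Finding structure with
randomness. \emph{SIAM Review} 53, 217--288.

\bibitem[Hausman et~al.(2011)]{hausman2011}
Hausman, J., Lewis, R., Menzel, K. and Newey, W. (2011). Properties of the CUE
estimator and a modification with moments. \emph{J. Econometrics} 165, 45--57.

\bibitem[Heiler and Kazak(2021)]{heiler2021}
Heiler, P. and Kazak, E. (2021). Valid inference for treatment effect parameters
under irregular identification and many extreme propensity scores.
\emph{J. Econometrics} 222, 1083--1108.

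\bibitem[Hill and Renault(2010)]{hill2010}
Hill, J.~B. and Renault, E. (2010). Generalized method of moments with tail
trimming. Working paper, University of North Carolina.

\bibitem[Khan and Tamer(2010)]{khan2010}
Khan, S. and Tamer, E. (2010). Irregular identification, support conditions, and
inverse weight estimation. \emph{Econometrica} 78, 2021--2042.

\bibitem[Khan and Ugander(2023)]{khanugander2023}
Khan, S. and Ugander, J. (2023). Adaptive normalization for IPW estimation.
\emph{J. Causal Inference} 11. arXiv:2106.07695.

\bibitem[Kinal(1980)]{kinal1980}
Kinal, T.~W. (1980). The existence of moments of $k$-class estimators.
\emph{Econometrica} 48, 241--249.

\bibitem[Koenker et~al.(1994)]{koenker1994}
Koenker, R., Machado, J.~A.~F., Skeels, C.~L. and Welsh, A.~H. (1994). Momentary
lapses: moment expansions and the robustness of minimum distance estimation.
\emph{Econometric Theory} 10, 172--197.

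\bibitem[Lata{\l}a(1997)]{latala1997}
Lata{\l}a, R. (1997). Estimation of moments of sums of independent real random
variables. \emph{Ann. Probab.} 25, 1502--1513.

\bibitem[Lyu and Wang(2026)]{lyu2026}
Lyu, L. and Wang, B. (2026). Improving precision in stepped-wedge designs with
machine learning and quadratic inference functions. arXiv:2602.10348.

\bibitem[Ma and Wang(2020)]{ma2020}
Ma, X. and Wang, J. (2020). Robust inference using inverse probability
weighting. \emph{J. Amer. Statist. Assoc.} 115, 1851--1860.

\bibitem[Ma et~al.(2023)]{mssu2023}
Ma, Y., Sant'Anna, P.~H.~C., Sasaki, Y. and Ura, T. (2023). Doubly robust
estimators with weak overlap. arXiv:2304.08974.

\bibitem[Qu et~al.(2000)]{qu2000}
Qu, A., Lindsay, B.~G. and Li, B. (2000). Improving generalised estimating
equations using quadratic inference functions. \emph{Biometrika} 87, 823--836.

\bibitem[Qu and Song(2004)]{qu2004}
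Qu, A. and Song, P.~X.-K. (2004). Assessing robustness of generalised estimating
equations and quadratic inference functions. \emph{Biometrika} 91, 447--459.

\bibitem[Robins et~al.(1994)]{robins1994}
Robins, J.~M., Rotnitzky, A. and Zhao, L.~P. (1994). Estimation of regression
coefficients when some regressors are not always observed.
\emph{J. Amer. Statist. Assoc.} 89, 846--866.

\bibitem[Wang et~al.(2017)]{wang2017}
Wang, Y.-X., Agarwal, A. and Dud\'ik, M. (2017). Optimal and adaptive off-policy
evaluation in contextual bandits. \emph{Proc. 34th ICML}.

\bibitem[Yu(2026)]{yu2026}
Yu, H. (2026). Doubly robust quadratic inference functions for causal inference
in cluster randomized trials. arXiv:2606.26630.

\end{thebibliography}
\end{document}
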